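# Identifiability of a statistical model with two latent vectors at unknown latent dimension: The sharp dimensionality relation and application to graph embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasaki (2024) proved that a nonlinearly mixed latent vector is identifiable given a second latent vector and auxiliary data, under a rank condition and the relation $2d_s\le d_v+d_w$. Like the standard theorems of nonlinear ICA, this result compares models with the same number of components. We let the fitted model have any number $N$ of features, and we let $d_s$ exceed the dimension $m$ of the data manifold. With $e=d_s+N-2m$, every exact fit with a full-rank Jacobian recovers a latent component as soon as the rank of that component's dependence on the other observations is at least $m+2+e(e+5)/2$. This threshold is optimal for all $d_s,N\ge m\ge2$. A refinement for sets of components contains Sasaki's theorem as a special case of $e=0$. For smooth models, a component is recovered at every width if and only if its rank is infinite. Piecewise $C^1$ encoders are covered, while no such theorem holds for Lipschitz encoders. For graph data, binary links can identify any number of components with an encoder of any width.

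## 1 Introduction

Independence alone does not determine the sources of a nonlinear mixture (Hyvärinen and Pajunen, 1999). Nonlinear independent component analysis (ICA) therefore uses side information. Hyvärinen et al. (2019) showed that $d_s$ conditionally independent sources are identifiable when an auxiliary variable changes their densities in $2d_s$ independent ways. Sasaki (2024) added a second latent vector and obtained identifiability under $2d_s\le d_v+d_w$, where $d_v$ and $d_w$ are the dimensions of that vector and of the auxiliary data.

Both theorems require the fitted encoder to have exactly $d_s$ outputs and to be invertible on the data manifold. In practice $d_s$ is unknown, and the encoder is often made wider. The restriction cannot simply be dropped: in Section 6, one extra output destroys identifiability in a model that satisfies the variability condition of Hyvärinen et al. (2019).

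This paper determines how much variability compensates for extra outputs. We attach to each component $s_i$ a rank $r_i$, the number of independent ways in which the other observations act on it. Let $m$ be the dimension of the data manifold and $N$ the width of the encoder. The new dimensionality relation is
$$
r_i\ \ge\ m+2+\frac{e(e+5)}2,\qquad e=(d_s-m)+(N-m). \tag{1}
$$
It guarantees that $s_i$ appears locally among the learned features, and the guarantee fails if the right-hand side is lowered by one. Recovery is global for nonredundant or analytic encoders. The relation involves neither $d_v$ nor $d_w$, and asks for no variability of the other components.

A scalar second latent variable can already give $r_i=\infty$. For smooth models, this is exactly the condition for recovery at all widths. We apply it to graph embedding, where Sasaki's condition needs at least $d_s+1$ link values and ours needs two.

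## 2 Data generative model of two latent vectors

We observe $x=f(s)$, $u=\varphi(v)$ and auxiliary data $w$. Here $s\in\mathbb R^{d_s}$ and $v\in\mathbb R^{d_v}$ are latent, and $f,\varphi$ are injective on their supports. The values of $x$ form a connected manifold $\mathcal M$ of dimension $m\ge2$, and $s=g(x)$ for a continuous map $g=(g_1,\dots,g_{d_s})$.

In Sasaki (2024), $m=d_s$ and $g$ is a diffeomorphism onto $\mathbb R^{d_s}$. We also allow $d_s>m$, in which case $s$ is confined to an $m$-dimensional set. When $s$ ranges over $\mathbb R^{d_s}$ and $f$ is not smooth, we use $s$ as the coordinate system of $\mathcal M$.

Write $z=(u,w)$. Since $v$ is a function of $u$, a potential $q_i(s_i,v,w)$ can be written $q_i(s_i,z)$. We treat both directions of generation:
$$
\text{forward:}\quad \log p(x|z)=\sum_{i=1}^{d_s}q_i(g_i(x),z)+\log\mu(x)-\log Z(z),
$$
$$
\text{reverse:}\quad \log p(w|x,u)=\sum_{i=1}^{d_s}q_i(g_i(x),z)-\log Z(x,u).
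$$
The model of Sasaki's Theorem 1 is a forward model in which $\mu$ is the volume factor of $g$.

Fix reference values $\bar z$ and $\bar w$. The *centered potentials* are $\bar q_i(t,z)=q_i(t,z)-q_i(t,\bar z)$ in the forward model, and $\bar q_i(t,z)=q_i(t,u,w)-q_i(t,u,\bar w)$ in the reverse model. We assume only that they are continuous in $t$.

## 3 Identifiability theory

### 3.1 Definition of identifiability

Consider a second model of the same form, with $N$ features and its own potentials. If it has the same conditional distribution, centering gives
$$
\sum_{i=1}^{d_s}\bar q_i(g_i(x),z)=\sum_{j=1}^N\psi_j(h_j(x),z)+\gamma(z)\qquad\text{for all }x,z. \tag{2}
$$
Conversely, every identity (2) defines such a second model. We call a continuous map $h:\mathcal M\to\mathbb R^N$ an **exact fit of width $N$** if (2) holds for some $\gamma$ and some $\psi_j$ that are continuous in their first argument.

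We say that $h$ **recovers** $s_i$ if every point of some dense open set has a neighborhood on which $h_j=\theta\circ g_i$, for an index $j$ and a $C^1$ function $\theta$ with $\theta'\neq0$.

For a nonempty open set $U\subset\mathcal M$, consider the following space of functions of $z$:
$$
R_i(U)=\operatorname{span}\{\bar q_i(t,\cdot)-\bar q_i(t',\cdot):\ t,t'\in g_i(U)\}.
$$
The **rank** of a set $I$ of components is
$$
r_I=\min_U\ \dim\sum_{i\in I}R_i(U)\ \in\{0,1,\dots,\infty\}.
$$
It is nondecreasing in $I$. We write $r_i=r_{\{i\}}$. This is the smallest order of an exponential family that describes the effect of $z$ on $s_i$ over some interval.

### 3.2 Partial identifiability

With $e=d_s+N-2m$, define
$$
\beta(1)=\binom{e+2}2,\qquad \beta(k)=k+e+\binom{e+2}2\quad(k\ge2).
$$

**Theorem 1.** *Let $h$ be an exact fit of width $N$, and fix a component $i$. Assume:*

- **(W1)** *On a dense open set $\Omega$, the maps $g$ and $h$ are $C^1$, the Jacobian of $g$ has rank $m$, and $dg_1,\dots,dg_{d_s}$ are pairwise linearly independent.*
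- **(W2)** *The Jacobian of $h$ has rank $m$ on $\Omega$.*
- **(W3)** *Dimensionality relation: $r_I>\beta(|I|)$ for every set $I\ni i$ with $|I|\le m$.*

*Then $h$ recovers $s_i$. If (W2) is dropped, the conclusion holds with (W3) replaced by $r_i>\binom{d_s+N-m+1}2$.*

Appendix B contains the proof. Since $\beta$ is increasing and $\beta(m)=m+1+e(e+5)/2$, relation (1) implies (W3). The requirements on $g$ are automatic in Sasaki's model. The smoothness requirement on $h$ admits ReLU networks, and $h$ need not be injective.

In this generality the index $j$ can depend on the location. If $\bar q_1=\bar q_2$, for example, replacing $(s_1,s_2)$ by their maximum and minimum gives an exact fit. Either of two conditions rules this out.

**Proposition 2.** *Let $g_i$ be $C^1$ on $\mathcal M$, with nowhere vanishing differential and connected level sets. Let $h$ recover $s_i$.*

1. *If $N\ge2$, $h$ is $C^1$, and its components have pairwise independent differentials everywhere, then $h_j=\theta\circ g_i$ on all of $\mathcal M$ for exactly one $j$, and $\theta'$ never vanishes.*
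2. *If $\mathcal M$, $g_i$ and $h$ are real analytic, then $h_j=\theta\circ g_i$ on all of $\mathcal M$ for some $j$ and some nonconstant $\theta$.*

**Corollary 3.** *Let $g$ be a diffeomorphism onto $\mathbb R^{d_s}$. Let $h$ be an exact fit that is a $C^1$ immersion whose components have pairwise independent differentials everywhere. If (W3) holds for every $i$, then $d_s$ of the $N$ outputs of $h$ equal $s_1,\dots,s_{d_s}$ up to elementwise diffeomorphisms.*

*For $N=d_s$, condition (W3) follows from Assumption (A3) of Sasaki (2024), and also from the variability assumption of Hyvärinen et al. (2019).*

Both statements are proved in Appendix C. The two earlier assumptions force $r_I\ge2|I|$. At $e=0$, condition (W3) asks only for $r_i\ge2$ and for $r_I\ge|I|+2$ when $|I|\ge2$. The earlier identifiability theorems are thus special cases of Corollary 3.

### 3.3 Sharpness of the dimensionality relation

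**Theorem 4.** *Let $d_s,N\ge m\ge2$. Take $k=m$ or, if $d_s=m$, any $k\in\{1,\dots,m\}$. There are a real analytic reverse model with $d_v=1$ and $w\in\{0,1\}$, and an exact fit $h$ of width $N$, such that:*

1. *$g$ and $h$ are analytic embeddings, and (W1) and (W2) hold with $\Omega=\mathcal M$;*
2. *$r_1=\beta(k)$, and $r_I\ge\beta(|I|)$ for all $I\ni1$ with $|I|\le m$, with equality only if $|I|=k$;*
3. *no $h_j$ is a function of $s_1$ on any open set.*

*The bound for fits without (W2) is also attained, for all $d_s\ge m\ge2$ and $N\ge1$.*

The construction is in Appendix D. So (1) is optimal for every choice of dimensions. When $d_s=m$, no single one of the thresholds $\beta(1),\dots,\beta(m)$ can be lowered.

These are worst-case statements, and a particular model of smaller rank may still be identifiable at a given width. They also concern all solutions of (2). Requiring the second model to have conditionally independent sources would add a constraint on $\mu$, which we do not use.

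### 3.4 Identifiability at every width

When the width is unrestricted, we obtain a criterion for each individual model.

**Theorem 5.** *Let $g$ be a $C^1$ embedding whose components have pairwise independent differentials everywhere.*

1. *If $r_i=\infty$, every exact fit of finite width that is $C^1$ on a dense open set recovers $s_i$.*
2. *If $r_i<\infty$ and $\bar q_i$ is $C^1$ in $t$, some $C^1$ embedding of width $d_s+r_i+1$ is an exact fit that does not recover $s_i$.*
3. *Whatever the ranks, there is an injective, locally bi-Lipschitz exact fit of width $d_s+6$ such that, on some nonempty open set, no output is locally an injective function of $s_i$.*

See Appendix E for the proof. Part 3 shows that the smoothness of $h$ in (W1) cannot be replaced by a Lipschitz condition.

If all $r_i$ are infinite, every fit in part 1 has $N\ge d_s$, because one output cannot recover two components near the same point. Hence $d_s$ is itself identifiable, as the least width of such a fit. This remains true when $d_s$ exceeds the dimension of $x$.

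### 3.5 Full identifiability

Suppose the interaction is $\sum_{i,l}q_{il}(s_i,v_l,w)$. It is additive in $s$ for fixed $(v,w)$, and additive in $v$ for fixed $(s,w)$. Theorem 1 can therefore be applied to each latent vector in turn, and both are recovered when its assumptions hold on both sides. This requires neither $d_s=d_v$ nor a one-to-one pairing of components, both of which are assumed in Theorem 3 of Sasaki (2024).

Sasaki's Theorems 2 and 3 also cover some potentials of rank one, by restricting the form of the second model. Those cases lie outside Theorem 1.

## 4 Related works

One approach to nonlinear ICA restricts the mixing function (Buchholz et al., 2022; Zheng et al., 2022; Manring and Huang, 2026). We follow the other approach, which uses side information. Besides Hyvärinen et al. (2019) and Sasaki (2024), it includes results on temporally dependent sources (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023). These show that sufficiently non-Gaussian pairwise dependence can replace a many-valued auxiliary variable, for models of equal latent dimension.

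The closest results on surplus features concern exponential families. Sorrenson et al. (2020) separate informative coordinates from noise in flows with Gaussian sources. Khemakhem et al. (2020) identify overcomplete energy-based models of equal width up to a linear map. Their elementwise result requires that the number of features not exceed the data dimension. For linear features, uniqueness in sums like (2) is the identifiability problem for additive index models (Yuan, 2011).

Our method comes from web geometry. For fixed $z$, equation (2) is an *abelian relation* among the level sets of the $g_i$ and $h_j$. Bol and Chern bounded the dimension of the space of such relations, and Abel's theorem supplies extremal examples (see Pereira and Pirio, 2015). Pereira (2010) states the bound for holomorphic webs without a general position assumption. Lemma 8 is that bound, proved here in the regularity we need. The contrast between $C^1$ and Lipschitz inner functions in superpositions goes back to Vitushkin (1964), Henkin (1964) and Fridman (1967).

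The classical bounds yield some finite threshold, but not (1). Chern's bound requires general position, which a learned encoder need not satisfy. Without it, the space of relations can be larger than $\beta(m)$: products of planar webs give dimension $3m/2$ for even $m$ and $e=0$. The new step is to pass to a submanifold that removes the relations irrelevant to $s_i$, and to prove Lemma 9 there. The inequality $\rho_2\ge2\rho-1$ in that lemma is modeled on Castelnuovo's lemma and on Kneser's theorem for codes (Mirandola and Zémor, 2015).

## 5 Application to graph embedding

### 5.1 Generative model for graph data

Two nodes carry data $x=f(s)$ and $x'=f(s')$, where $f$ is injective, $s,s'$ range over $\mathbb R^{d_s}$, and $d_s\ge2$. They are joined by a binary link with
$$
\log\frac{p(w=1|s,s')}{p(w=0|s,s')}=\sum_{i=1}^{d_s}\kappa_i(s_i-s_i'), \tag{3}
$$
where the $\kappa_i$ are unknown continuous functions. In the form used by Sasaki's graph component analysis, the fitted log-odds are $\sum_{j=1}^N\psi_j(h_j(x),h_j(x'))$. We take the $\psi_j$ continuous.

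### 5.2 Identifiability conditions on graph data

An *exponential polynomial* is a finite linear combination of functions $t^p\exp(\lambda t)$, with integers $p\ge0$ and $\lambda\in\mathbb C$.

**Corollary 6.** *Let the fitted log-odds equal (3), with $h\circ f$ continuous, and $C^1$ on a dense open set. If $\kappa_i$ is not an exponential polynomial, then $h$ recovers $s_i$, for all $d_s$ and $N$.*

*Proof.* Lemma 10 gives $r_i=\infty$. Apply Theorem 5(1). ∎

Exponential polynomials extend to entire functions of exponential type. So the corollary covers $-|t|$, $-\log(1+t^2)$ and $\exp(-t^2)$, even when all components share the same kernel. Corollary 5 of Sasaki (2024) requires $N=d_s$ and a maximum link state $K\ge d_s$. Here $K=1$ and $N$ is arbitrary.

## 6 Illustration on explicit models

Let $s_1,s_2$ be conditionally independent Gaussians whose means and variances vary freely with $z$. The variability assumption of Hyvärinen et al. (2019) holds. Now take
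$$
h=(s_1+s_2,\ s_1-s_2,\ s_1+2s_2).
$$
The three outputs span the linear forms, and their squares span the quadratic forms. Hence $h$ is an exact fit that recovers neither source. Here $r_i=2$, whereas (1) asks for $7$.

In contrast, let $s_i=v+\varepsilon_i$ for $i=1,\dots,d_s$, with $v$ ranging over $\mathbb R$ and independent Laplace noise. There are no auxiliary data, so $2d_s\le d_v+d_w$ fails. Lemma 10 gives $r_i=\infty$ for all $i$, and every source is recovered at every width.

## 7 Conclusion

Identifiability in the model with two latent vectors does not require knowledge of the latent dimension. The rank that guarantees it is linear in the dimension of the data manifold and quadratic in the number of surplus features, and we found its exact value. For smooth models, infinite rank characterizes recovery at every width. All results concern exact population fits; estimation error is not addressed.

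## Appendix A: Useful lemmas

In Lemmas 7–9, $L_1,\dots,L_n$ with $n\ge2$ are pairwise linearly independent linear forms on a Euclidean space, and
$$
\delta_p=n-\dim\operatorname{span}\{L_1^p,\dots,L_n^p\}\qquad(p\ge1).
$$
The first lemma is a standard property of Hilbert functions.

**Lemma 7.** $\delta_{p+1}\le\max(\delta_p-1,0)$.

*Proof.* Rescale the forms so that all equal $1$ at some vector. Let $C_1\subset\mathbb R^n$ consist of the vectors $(L_a\xi)_a$, and let $C_p$ be spanned by coordinatewise products of $p$ elements of $C_1$. By polarization, $\dim C_p=n-\delta_p$. Since $C_1$ contains the constant vectors, $C_p\subset C_{p+1}$. If equality holds, then $C_p$ contains the algebra generated by $C_1$. This algebra contains the constants and separates the $n$ indices, so it is $\mathbb R^n$. ∎

**Lemma 8.** *Let $y_1,\dots,y_n$ be $C^1$ functions on a neighborhood $V$ of the origin, with $y_a(0)=0$ and $dy_a(0)=L_a$. Let $\mathcal A$ be the space of tuples $\ell=(\ell_1,\dots,\ell_n)$ such that $\ell_a$ is continuous on $y_a(V)$, $\ell_a(0)=0$, and $\sum_a\ell_a\circ y_a=0$ on $V$. For all small $\epsilon>0$, the restrictions of these tuples to $[-\epsilon,\epsilon]$ form a space of dimension at most $\sum_{p\ge1}\delta_p$.*

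*Proof.* Rescale so that $|L_a|=1$, and let $\nu_a$ be the unit vector with $L_a\nu_a=1$. Choose $\lambda<1$ larger than all $|L_b\nu_a|$ with $b\ne a$. For small $|t|$, the line $\mathbb R\nu_a$ contains a point of $V$ where $y_a=t$ and $|y_b|\le\lambda|t|$ for all $b\neq a$. Writing $\|\ell\|_\epsilon=\max_a\max_{|t|\le\epsilon}|\ell_a(t)|$, we get
$$
\|\ell\|_\epsilon\le(n-1)\|\ell\|_{\lambda\epsilon}\qquad(\ell\in\mathcal A,\ \epsilon\le\epsilon_0), \tag{4}
$$
with $\epsilon_0$ independent of $\ell$.

Let $\mathcal P$ be the space of polynomial tuples without constant terms that satisfy $\sum_a\ell_a\circ L_a=0$. Separating degrees gives $\dim\mathcal P=\sum_p\delta_p$, which is finite by Lemma 7.

Suppose the claim fails along a sequence $\epsilon\to0$. For each such $\epsilon$, choose $\ell\in\mathcal A$ so that $\ell^\epsilon(t)=\ell(\epsilon t)$ satisfies $\|\ell^\epsilon\|_1=1$ and is orthogonal to $\mathcal P$ in $L^2([-1,1])^n$. By iterating (4), the $\ell^\epsilon$ are eventually uniformly bounded on each compact interval. The functions $y_a^\epsilon(x)=y_a(\epsilon x)/\epsilon$ tend to $L_a$ in $C^1$ on compact sets, and $\sum_a\ell_a^\epsilon\circ y_a^\epsilon=0$.

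Fix $a$, and choose $\xi\in\ker L_a$ with $L_b\xi\ne0$ for all $b\ne a$. For $|t|\le T$, $0\le\sigma\le1$ and small $\epsilon$, the equation $y_a^\epsilon(\tau\nu_a+\sigma\xi)=t$ has a unique solution $\tau\in[-T-1,T+1]$. This solution tends to $t$ in $C^1$ as a function of $(t,\sigma)$. Hence
$$
\zeta_b=y_b^\epsilon(\tau\nu_a+\sigma\xi)\longrightarrow tL_b\nu_a+\sigma L_b\xi\quad\text{in }C^1.
$$
Integrate $\ell_a^\epsilon(t)=-\sum_{b\ne a}\ell_b^\epsilon(\zeta_b)$ over $\sigma$, and change variables from $\sigma$ to $\zeta_b$ in each term. Using the uniform bounds, we obtain
$$
\ell_a^\epsilon(t)=-\sum_{b\ne a}\frac1{L_b\xi}\int_{tL_b\nu_a}^{tL_b\nu_a+L_b\xi}\ell_b^\epsilon(\zeta)\,d\zeta+o(1), \tag{5}
$$
uniformly for $|t|\le T$. The integrals are uniformly Lipschitz in $t$. By the Arzelà–Ascoli theorem, a subsequence of $\ell^\epsilon$ converges locally uniformly on $\mathbb R$ to a tuple $\ell^0$.

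The limit satisfies (5) without the error term, so it is $C^\infty$ by induction. It also satisfies $\sum_a\ell_a^0\circ L_a=0$. Differentiating $p$ times gives $\sum_a(\ell_a^0)^{(p)}(L_ax)\,L_a^p=0$. Taking $p$ with $\delta_p=0$ shows that each $\ell_a^0$ is a polynomial. So $\ell^0$ lies in $\mathcal P$, is orthogonal to $\mathcal P$, and has $\|\ell^0\|_1=1$. This is a contradiction. ∎

For a set $A$ of indices, let $\rho(A)$ be the dimension of the span of its forms, and $\rho_2(A)$ the dimension of the span of their squares.

**Lemma 9.** *Assume:*

- *(a) $|A|\le2\rho(A)+e$ for every $A$.*
- *(b) Whenever $D\ne\emptyset$, $|D|\ge2\rho(D)$ and $L_1\notin\operatorname{span}\{L_a:a\in D\}$, some $L_b$ equals $cL_1+L$ with $c\ne0$ and $0\ne L\in\operatorname{span}\{L_a:a\in D\}$.*

*Then $\delta_2\le e+1$.*

*Proof.* Call $A$ *good* if $1\in A$ and $\rho_2(A)\ge2\rho(A)-1$. The set $\{1\}$ is good. Let $A$ be a maximal good set. We claim that the squares indexed outside $A$ are linearly independent modulo those indexed in $A$. The claim and (a) give
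$$
\delta_2=|A|-\rho_2(A)\le e+1.
$$

If the claim fails, take a minimal set $D$ outside $A$ whose squares are dependent modulo those of $A$. Then $\rho_2(A\cup D)=\rho_2(A)+|D|-1$, and
$$
\sum_{a\in D}\lambda_aL_a^2\in\operatorname{span}\{L_a^2:a\in A\}\quad\text{with all }\lambda_a\ne0. \tag{6}
$$
Put $\sigma=\rho(A\cup D)-\rho(A)$, so that $\sigma\le\rho(D)$. Since $A\cup D$ is not good, $|D|\le2\sigma$.

Let $\Phi(\xi)=(L_a\xi)_{a\in D}$ and $W=\bigcap_{a\in A}\ker L_a$. Polarizing (6) shows that $\Phi(W)$ is orthogonal to the image of $\Phi$ for the nondegenerate form $\operatorname{diag}(\lambda_a)$ on $\mathbb R^D$. These two spaces have dimensions $\sigma$ and $\rho(D)$. Therefore $\sigma+\rho(D)\le|D|$.

It follows that $\rho(D)=\sigma$ and $|D|=2\sigma$. In particular, the spans of the forms of $A$ and of $D$ meet only in $0$. So (b) applies and gives $L_b=cL_1+L$.

Choose $\xi$ annihilated by the forms of $D$ with $L_1\xi=1$, and choose $\eta\in W$ with $L\eta=1$. Then $(L_a\xi)(L_a\eta)=0$ for all $a\in A\cup D$, whereas $(L_b\xi)(L_b\eta)=c\ne0$. Hence adding $b$ to $A\cup D$ raises $\rho_2$ by one. It leaves $\rho$ equal to $\rho(A)+\sigma$. Thus
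$$
\rho_2(A\cup D\cup\{b\})=\rho_2(A)+2\sigma\ge2(\rho(A)+\sigma)-1.
$$
This set is good, contradicting the maximality of $A$. ∎

**Lemma 10.** *Let $\kappa:\mathbb R\to\mathbb R$ be continuous and not an exponential polynomial. For every nonempty open interval $J$, the functions $v\mapsto\kappa(t-v)-\kappa(t'-v)$ with $t,t'\in J$ span an infinite-dimensional space, even modulo constants.*

*Proof.* Otherwise the translates $\kappa(t-\cdot)$, $t\in J$, span a finite-dimensional space. Fix $t_0\in J$, and let $W_\eta$ be the span of those with $|t-t_0|<\eta$. For small $\eta$ we have $W_\eta=W_{2\eta}$. So $W_\eta$ is invariant under small translations, and hence under all translations. A finite-dimensional translation-invariant space of continuous functions on $\mathbb R$ consists of exponential polynomials (Anselone and Korevaar, 1964). This contradicts the assumption on $\kappa$. ∎

## Appendix B: Proof of Theorem 1

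List the functions $g_1,\dots,g_{d_s},h_1,\dots,h_N$ as $y_1,\dots,y_{d_s+N}$. Call the first $d_s$ indices *true* and the others *fitted*. The rank of each subfamily of the $dy_a$ is lower semicontinuous on $\Omega$ and takes finitely many values. So all these ranks are locally constant on a dense open set $\Omega_0\subset\Omega$.

We use the following consequence of the inverse function theorem.

**(F)** If, near a point, $dy_a$ lies in the span of linearly independent differentials $dy_b$, $b\in B$, then $y_a$ is locally a $C^1$ function of $(y_b)_{b\in B}$.

Fix $x_0\in\Omega_0$ and put $L_a=dy_a(x_0)$. If some fitted $L_a$ is a nonzero multiple of $L_i$, then (F) gives $y_a=\theta\circ g_i$ near $x_0$, with $\theta'\ne0$. It therefore suffices to assume that no fitted $L_a$ is such a multiple, and to contradict (W3).

**Step 1: choice of a subspace.** Call a subspace $S$ spanned by some of the $L_a$ *admissible* if:

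- at least $2\dim S$ indices $a$ satisfy $L_a\in S$;
- $L_i\notin S$, and no $L_b$ with $b\ne i$ is a nonzero multiple of $L_i$ modulo $S$.

The zero subspace is admissible by our assumption and (W1). Let $S$ be a maximal admissible subspace, and put $m'=m-\dim S$.

Let $G$ and $H$ be the sets of true and fitted indices with $L_a\notin S$. By (W1) and (W2), the forms of each set span the $m'$-dimensional quotient by $S$. By admissibility,
$$
|G|+|H|\le d_s+N-2\dim S=2m'+e. \tag{7}
$$
Partition $G\cup H$ into classes of forms that are proportional modulo $S$. Let $n$ be the number of classes, and choose one representative from each. Let $I$ be the set of true indices that are alone in their class. Then $i\in I$. Also $n\ge2$, because $H$ is nonempty. From now on, $\rho$ and $\delta_p$ refer to the representatives modulo $S$.

**Step 2: restriction to a submanifold.** Choose a basis $(L_b)_{b\in B}$ of $S$. Near $x_0$, the equations $y_b=y_b(x_0)$, $b\in B$, define a $C^1$ submanifold $\Sigma$. Its cotangent space at $x_0$ is the quotient by $S$.

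By (F) and the constancy of ranks, there is a neighborhood of $x_0$ in $\Sigma$ on which each $y_a$ with $L_a\in S$ is constant, and each other $y_a$ is a $C^1$ function of its representative. Restrict (2) to this neighborhood, subtract its value at $x_0$, and collect terms by class. For every $z$ this gives a relation
$$
\sum_{a\ \text{representative}}\ell_{a,z}\bigl(y_a-y_a(x_0)\bigr)=0
$$
as in Lemma 8. For $l\in I$ no other term has been collected, so
$$
\ell_{l,z}(t)=\bar q_l(g_l(x_0)+t,z)-\bar q_l(g_l(x_0),z).
$$
Consider the array of these numbers, with rows indexed by $(l,t)\in I\times[-\epsilon,\epsilon]$ and columns by $z$. By Lemma 8, its rank is at most $\sum_p\delta_p$ for small $\epsilon$. Its row space contains $\sum_{l\in I}R_l(U)$ for a small neighborhood $U$ of $x_0$ in $\mathcal M$. Hence
$$
r_I\le\sum_{p\ge1}\delta_p. \tag{8}
$$

**Step 3: the bound on $\delta_1$.** Let $n_1$ be the number of classes with at least two true indices and no fitted index. The set $G$ meets at most $|G|-n_1$ classes and spans the quotient, so $n_1\le|G|-m'$. Also $n\le|I|+n_1+|H|$. By (7),
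$$
\delta_1=n-m'\le|I|+e.
$$
Since $n\le|G|+|H|$, inequality (7) also gives $\delta_1\le m+e$. Thus $\delta_1\le k+e$, where $k=\min(|I|,m)$.

**Step 4: the bound on $\delta_2$.** We check the assumptions of Lemma 9, with $L_i$ as the first form. Let $A$ be a set of representatives. Because $G$ spans the quotient, $m'\le\rho(A)+|G\setminus A|$. Equivalently, $|A\cap G|\le\rho(A)+|G|-m'$. The same holds for $H$. Adding the two inequalities and using (7) gives (a).

Let $D$ be as in (b), and put $S^+=S+\operatorname{span}\{L_a:a\in D\}$. This space is larger than $S$, does not contain $L_i$, and contains $L_a$ for at least $2\dim S^+$ indices. By maximality it is not admissible. So some $L_b$ with $b\ne i$ is a nonzero multiple of $L_i$ modulo $S^+$. This index lies in $G\cup H$ and outside the class of $i$, so its representative has the form required in (b). Lemma 9 gives $\delta_2\le e+1$.

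**Step 5: conclusion.** If $k=1$, then $\delta_1\le e+1$. Lemma 7 and (8) give
$$
r_i\le(e+1)+e+\dots+1=\beta(1).
$$
If $k\ge2$, they give
$$
r_I\le(k+e)+(e+1)+e+\dots+1=\beta(k).
$$
In either case, a subset of $I$ of size $k$ containing $i$ violates (W3).

Without (W2), take $S=0$ and define the classes and $I$ as before. Then $n\ge d_s\ge2$, and Step 2 is unchanged. Now $\delta_1=n-m\le d_s+N-m$. Lemma 7 and (8) give $r_i\le\binom{d_s+N-m+1}2$, which proves the last assertion. ∎

## Appendix C: Proofs of Proposition 2 and Corollary 3

*Proposition 2.* Let $K_j$ be the closed set where $dh_j\wedge dg_i=0$. The union of the $K_j$ contains a dense set, so it equals $\mathcal M$.

In case 1 the $K_j$ are disjoint, so by connectedness exactly one of them equals $\mathcal M$. In case 2, choose an index $j$ that recovers $s_i$ near some point. Then $K_j=\mathcal M$ by the identity theorem.

In both cases $h_j$ is constant on the connected level sets of $g_i$, so $h_j=\theta\circ g_i$. The function $\theta$ is $C^1$ because $g_i$ is a submersion. In case 1, $dh_j$ never vanishes, so neither does $\theta'$. In case 2, $\theta$ is nonconstant by the choice of $j$. ∎

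*Corollary 3.* The first statement follows from Theorem 1 and Proposition 2(1).

Each of the two earlier assumptions implies that, for every $s$, the $2d_s$ functions $\partial_t\bar q_l(s_l,\cdot)$ and $\partial_t^2\bar q_l(s_l,\cdot)$ are linearly independent. For (A3), note that its matrix consists of values of these functions, or of differences of their values at $(v,w)$ and $(v,\bar w)$.

Take $s\in g(U)$. For $l\in I$, these derivatives are pointwise limits of difference quotients that lie in $R_l(U)$. A finite-dimensional space of functions is closed under pointwise limits. Hence $r_I\ge2|I|$. At $e=0$ we have $\beta(1)=1$ and $\beta(k)=k+1$ for $k\ge2$, so (W3) holds. ∎

## Appendix D: Proof of Theorem 4

We use an elementary case of Abel's theorem. Let $n\ge3$ and $P(t)=\prod_{a=1}^n(t-a)$. For small $(\xi,\eta)$, the polynomial $Q(t)=P(t)-\xi t-\eta$ has simple real roots $t_a(\xi,\eta)$ near $a$. They are analytic, and
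$$
dt_a=\frac{t_a\,d\xi+d\eta}{Q'(t_a)}.
$$
These differentials are pairwise independent.

Let $T_l$, $1\le l\le\binom{n-1}2$, be antiderivatives of the polynomials $t^pP(t)^{p'}$ with $p,p'\ge0$ and $p+p'\le n-3$. Their degrees are positive, distinct and less than $n^2$.

Lagrange interpolation gives $\sum_a\Pi(t_a)/Q'(t_a)=0$ for every polynomial $\Pi$ of degree at most $n-2$. Since $P(t_a)=\xi t_a+\eta$, it follows that $\sum_aT_l'(t_a)\,dt_a=0$. Define
$$
F(t,v)=\sum_lT_l(t)\cos(lv).
$$
Then
$$
\sum_{a=1}^nF(t_a,v)\quad\text{depends only on }v. \tag{9}
$$

Let $\mathcal M$ be a small open box in the coordinates $(t_1,t_2,\sigma_3,\dots,\sigma_m)$, where the $\sigma_j$ are additional variables. Let $u=v\in\mathbb R$ and $w\in\{0,1\}$, with $\bar w=0$. Each potential below is to be multiplied by $w$. When $d_s=m$, an elementwise change of the latent variables turns the box into $\mathbb R^m$.

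**Case $k\ge2$.** Put $n=e+4$ and $n_0=d_s-m+2$. Define
$$
g=(t_1,\dots,t_{n_0},\sigma_3,\dots,\sigma_m),
$$
$$
h=(t_{n_0+1},\dots,t_n,\ \sigma_3+t_1^{n^2+3},\dots,\sigma_k+t_1^{n^2+k},\ \sigma_{k+1},\dots,\sigma_m).
$$
These maps have $d_s$ and $N$ components. Each contains at least two roots, so both are embeddings of a small box. Every $dh_j$ is independent of $dt_1$. This gives statements 1 and 3.

Assign the following potentials.

| Component | Potential |
|---|---|
| $t_1$ | $F(t,v)+\sum_{j=3}^kt^{n^2+j}\sin(jv)$ |
| $t_a$, $2\le a\le n_0$ | $F(t,v)$ |
| $\sigma_j$, $3\le j\le k$ | $t\sin(jv)$ |
| $\sigma_j$, $j>k$ | $\cos(tv)$ |

By (9), their sum equals, up to a function of $v$,
$$
-\sum_{a>n_0}F(t_a,v)+\sum_{j=3}^k(\sigma_j+t_1^{n^2+j})\sin(jv)+\sum_{j>k}\cos(\sigma_jv).
$$
So $h$ is an exact fit.

The polynomials in the first potential have distinct positive degrees. For every $U$, therefore, $R_1(U)$ is the span of all the functions $w\cos(lv)$ and $w\sin(jv)$ occurring in it. Its dimension is $\binom{e+3}2+k-2=\beta(k)$.

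The spaces belonging to the second and third rows of the table lie inside $R_1(U)$. Those of the last row are infinite-dimensional. So a set $I\ni1$ has rank $\infty$ if it meets the last row, and rank $\beta(k)$ otherwise. In the latter case $|I|\le m$ implies $|I|\le k$, because $k=m$ or $d_s=m$. Since $\beta$ is strictly increasing, statement 2 follows.

**Case $k=1$, $d_s=m$.** Put $n=e+3$, $g=(t_1,t_2,\sigma_3,\dots,\sigma_m)$ and $h=(t_2,\dots,t_n,\sigma_3,\dots,\sigma_m)$. Use the potentials $F(t,v)$ for $t_1$, $F(t,v)+\cos(tv)$ for $t_2$, and $\cos(tv)$ for each $\sigma_j$. By (9), $h$ is an exact fit. Here $r_1=\binom{e+2}2$, and every larger set has infinite rank. Statements 1 and 3 hold as before.

**Without (W2).** Put $n=n_0+N$. Take $g$ as in the first case and $h=(t_{n_0+1},\dots,t_n)$. Give the roots the potential $F$ and the $\sigma_j$ the potential $0$. Then $h$ is an exact fit that does not recover $s_1$, and $r_1=\binom{n-1}2=\binom{d_s+N-m+1}2$. ∎

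## Appendix E: Proof of Theorem 5

Part 1 follows from the last assertion of Theorem 1.

For parts 2 and 3, fix $k\ne i$ and an open interval $J\subset g_i(U)$, where $U$ attains the minimum defining $r_i$. Subtracting a function of $z$, we may assume $\bar q_i(t_0,z)=0$ for some $t_0\in J$ and all $z$.

Choose a compact interval $J'\subset J$ of positive length. Let $\chi$ be smooth, compactly supported in $J$, and equal to $1$ on $J'$. Let $\vartheta$ be smooth, constant on $J'$, and strictly increasing on each side of $J'$.

Start with the $d_s+1$ features
$$
g_l\ (l\ne i),\qquad g_i+g_k,\qquad\vartheta\circ g_i.
$$
The first $d_s$ of them already form an embedding. On the open set $O=g_i^{-1}(\operatorname{int}J')$, none of the features is locally an injective function of $g_i$. The function $(1-\chi)\bar q_i(\cdot,z)$ vanishes on $J'$, so it is a continuous function of $\vartheta$. It remains to represent $\chi\bar q_i$.

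*Part 2.* On $J$ we can write $\bar q_i(t,z)=\sum_{l=1}^{r_i}c_l(z)T_l(t)$ with $C^1$ functions $T_l$. Add the $r_i$ features $H_l=g_k+(\chi T_l)\circ g_i$. Then
$$
\chi(g_i)\,\bar q_i(g_i,z)=\sum_lc_l(z)(H_l-g_k),
$$
so the fit is exact. Each $dH_l$ is independent of $dg_i$. Hence $s_i$ is not recovered near any point of $O$.

*Part 3.* We use Kolmogorov's superposition theorem in the following form (Lorentz et al., 1996, Chapter 17). There are $\lambda_1,\lambda_2>0$ and continuous strictly increasing functions $\phi_1,\dots,\phi_5$ on $[0,1]$ such that every continuous function on $[0,1]^2$ equals
$$
\sum_{j=1}^5\psi\bigl(\lambda_1\phi_j(a)+\lambda_2\phi_j(a')\bigr)
$$
for some continuous $\psi$. Following Kahane (1975), reparametrize $[0,1]$ by an affine rescaling of $\sum_j\phi_j$. This makes every $\phi_j$ Lipschitz and preserves the statement.

Let $\varsigma:\mathbb R\to(0,1)$ be the logistic function, and add the five locally Lipschitz features
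$$
H_j=\lambda_1\phi_j(\varsigma(g_i))+\lambda_2\phi_j(\varsigma(g_k)).
$$
Since $\chi$ has compact support, $\chi\bar q_i(\cdot,z)$ extends to a continuous function of $\varsigma(t)\in[0,1]$. Applying the superposition theorem for each $z$ shows that the fit is exact. Each $H_j$ is strictly increasing in $g_k$ at fixed $g_i$, so it is not a function of $g_i$ on any open set. The resulting map has width $d_s+6$. It is locally Lipschitz and contains a $C^1$ embedding among its coordinates, so it is injective and locally bi-Lipschitz. ∎
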